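# Parameter-Free Bandits with Long-Term Memory via Self-Financed Borrowing

Claude

*Autonomous unpublished manuscript*

## Abstract

*Switching regret* compares a bandit learner with a sequence of arms that changes over time. For $K$ arms, $T$ rounds and $S$ segments, the standard rate is $\sqrt{KST}$, which charges a full search for every switch. We determine how much can be saved when the sequence returns to earlier arms, and show that the saving requires no prior knowledge. Suppose the sequence uses $k$ arms and spends $S_a$ segments on arm $a$. Against an oblivious adversary, our algorithm, *self-financed borrowing* (SFB), has regret
$$\tilde{\mathcal O}\Big(\sqrt{kKT}+\sum_a\sqrt{S_aT}\Big)$$
against all sequences simultaneously. Up to logarithmic factors, this is optimal for every profile $(S_a)_a$, even among algorithms that are told the profile. SFB (a) occasionally borrows a sampled suggestion, as federated Thompson sampling does, (b) spends the profit from borrowing on further borrowing, and (c) limits competition among suggestions through a compression argument. The upper bound also holds for many heterogeneous agents that arrive in an arbitrary order.

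## 1 Introduction

The adversarial *multi-armed bandit* is a basic model of learning in a changing environment. When the benchmark is a sequence of arms with $S$ segments and $S$ is known, regret $\tilde{\mathcal O}(\sqrt{KST})$ is attainable [1]. Whether $S$ must be known was asked in [2]. It must be known against adaptive adversaries [13], while Zhang [15] recently showed that it need not be against oblivious ones. With full information, a further saving is available. A learner with *long-term memory* pays less for returning to an old arm than for finding a new one [6], and it can do so without tuning [16]. Zheng et al. [16] asked what such memory can achieve under bandit feedback, and obtained a $T^{2/3}$ bound for sparse losses.

We study this question for arbitrary rewards, and in its strongest form: *can one algorithm, told nothing about the benchmark, match every algorithm that is tuned to how often each arm recurs?* For example, a shop may have two products that take turns as the best seller, and many others that are best only once. The same pattern arises across users, when a few items suit large groups and other items suit small ones. Neither pattern is known in advance.

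The first challenge is that exploration must be paid for before its value is known. Our starting point is *federated Thompson sampling* (FTS) of Dai, Low and Jaillet [8]. There, an agent mostly follows its own learner and occasionally plays a suggestion from a randomly drawn peer. The harm is proportional to the borrowing probability, however unsuitable the peers are. We keep this rule, but let realized profit decide how often to borrow and which suggestions to draw. An arm whose trials beat the learner earns more trials, and its earnings pay for them.

Two further challenges follow. Firstly, only one arm can be played per round, so few trials may be open at once. We prove that a randomized learner leaves little total advantage to the suggestions at any moment. Secondly, once the learner adopts a good arm, the resulting gain no longer appears as trial profit and cannot finance the search for other arms. We measure this gain with a second copy of the procedure that concentrates on a random subset of the arms.

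The resulting algorithm is described in Section 3. Its regret bound and a matching lower bound for every profile are stated in Section 4, and Section 5 compares them with earlier rates.

## 2 Background

**Federated Thompson Sampling.** In FTS [8], a target agent acts on its own posterior sample with probability $p_t$. Otherwise, it draws a peer from a distribution $P_N$ and plays the action that the peer's sample recommends. Neither $p_t$ nor $P_N$ responds to the observed rewards. The analysis bounds the harm of borrowing and does not attempt to show a gain. We use the borrowing rule without the Gaussian process model.

**Problem Setting.** There are $K\ge2$ arms, $T$ rounds and $n$ agents. An *oblivious* adversary fixes in advance the active agent $i_t\in[n]$ and the rewards $g_t\in[0,1]^K$ of every round. Every agent is active at least once. The learner knows $K$, $T$ and $n$. In round $t$, it sees $i_t$, plays an arm $x_t$, and observes only $g_t(x_t)$. The usual switching problem is the case $n=1$. The regret against $u\in[K]^T$ is
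$$R_T(u)\triangleq\sum_{t=1}^T\big(g_t(u_t)-g_t(x_t)\big).$$

A *segment* is the set of one agent's rounds within a time interval. Let $S_a(u)$ be the least number of segments that partition $\{t:u_t=a\}$, and let $k(u)$ be the number of arms that $u$ uses. We call $(S_a(u))_a$ the *profile* of $u$ and define
$$\Phi(u)\triangleq\sqrt{k(u)KT}+\sum_{a=1}^K\sqrt{S_a(u)\,T}.$$

## 3 Self-Financed Borrowing (SFB)

### 3.1 The Algorithm

Fix $\delta\in(0,1)$ and a sufficiently large absolute constant $C_0$. Define
$$\Lambda\triangleq\lceil C_0\ln(KT/\delta)\rceil,\quad B\triangleq64\Lambda^7,\quad \mu\triangleq\frac1{8\Lambda},\quad \eta\triangleq\frac{B}{40\Lambda T},\quad h_l\triangleq 2^{l+2}B .$$
The learner replaces each observed reward by a Bernoulli variable with that mean, so rewards are binary in what follows.

The main subroutine, Borrow, keeps a growing pool of *tickets* shared by all agents. Each ticket suggests one arm, and arm $a$ starts with $c_a\ge1$ tickets. Tickets are indexed in order of creation. Ticket $j$ suggests arm $a_j$ and exists from round $s_j$ on. It also has a *serial number*, which is its position among the tickets of its arm. Let $N_t$ be the number of tickets in round $t$, and let $\varepsilon_t\triangleq BN_t/T$.

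For every ticket $j$, agent $i$ independently draws a *multiplier* $m_{ij}\in[j]$ with $\mathbb P(m_{ij}\ge m)=1/m$ for $m\in[j]$. It uses the learning rate $\eta_{ij}\triangleq\eta m_{ij}$ and a weight $w_{ij}$ that starts at $1$. Each agent also has $2\Lambda$ *slots*, each of which can hold one *trial*.

> **Algorithm 1: One round of Borrow, with $i=i_t$**
>
> 1. Draw $J\in[N_t]$ with probabilities $p_j\propto\eta_{ij}w_{ij}$. The *proposal* is $b_t=a_J$.
> 2. For each ticket and each *level* $l\in[\Lambda]$, in a fixed order, toss a coin with heads probability $1/T$. Heads opens a trial of the ticket's arm, with score $0$ and target $h_l$, in the lowest free slot of agent $i$. If no slot is free, the trial is dropped.
> 3. Draw a *mode*: each slot with probability $\mu$, *debit* with probability $\mu$, *fee* with probability $\mu\varepsilon_t$, *learn* with probability $1/2$, and *idle* otherwise.
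> 4. If the mode is an occupied slot, play that trial's arm and add the reward to its score. Otherwise, play $b_t$. In debit mode, subtract the reward from the score of every trial of agent $i$. In fee mode, subtract $1$ from these scores.
> 5. Let $o=g_t(b_t)$ in learn mode and $o=0$ otherwise. Put $\tilde g_j=2(o\,\mathbb 1\{J=j\}+\eta_{ij})/p_j$ and $\bar g=\sum_jp_j\tilde g_j$. Update $w_{ij}\leftarrow\max\{1,\;w_{ij}(1+\eta_{ij}(\tilde g_j-\bar g))\}$.
> 6. Close every trial with score at most $0$. A trial that reaches its target $h_l$ *succeeds*: close it and create $2^l$ tickets for its arm.

A failed trial ends with score at least $-1$. A successful one buys tickets at the price $4B$ each, which exceeds the cost of keeping a ticket for all $T$ rounds.

SFB runs two copies of Borrow. The *incumbent* treats all arms alike. The *challenger* favors a random subset and has an extra arm $0$ that copies the incumbent's proposal.

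> **Algorithm 2: SFB**
>
> Set $c=\lceil\sqrt{(K+n)T}/K\rceil$ and repeat the following *epoch*.
>
> 1. Set $Q=0$ and $W=B\Lambda Kc$. Draw independent $v_1,\dots,v_K\in[K]$ with $\mathbb P(v_a\ge m)=1/m$ for $m\in[K]$. If $6W>T$ or $\sum_av_a>2\Lambda K$, play arbitrarily until the end.
> 2. Start a new incumbent with $c_a=c$. Start a new challenger with $c_a=cv_a$ and $c_0=Kc$.
> 3. In each round, let the incumbent draw a proposal $b_t$, and draw $z_t$ uniformly from $\{1,2,3\}$.
>    - If $z_t=1$, the incumbent completes its round.
>    - If $z_t=2$, the challenger plays a round, with arm $0$ standing for $b_t$. Add the reward to $Q$.
>    - If $z_t=3$, play $b_t$ and subtract the reward from $Q$.
> 4. When $Q$ reaches $32W$, double $c$ and end the epoch.

Each copy changes its state only in its own rounds. It never holds more than $T$ tickets, so SFB runs in polynomial time.

### 3.2 Comparison with Other Algorithms for Switching Bandits

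Exp3.S [1] explores all arms at a common rate that is tuned to $S$. Zhang [15] removes the tuning by doubling a learning rate whenever subroutines have gained enough over a main learner. Step 4 of Algorithm 2 follows that idea. A common rate, however, makes rarely useful arms as expensive to watch as frequently useful ones. In SFB, each arm's own profit determines its rate, and the doubling controls only the search for arms that have not yet earned anything.

## 4 Theoretical Results

Our main result holds for all benchmark sequences at once. Its proof is in Appendix A.

**Theorem 1.** *Against any oblivious adversary, with probability at least $1-\delta$, SFB satisfies*
$$R_T(u)\le 6400\,\Lambda^{17/2}\Big(\sqrt{k(u)KT}+\sum_{a=1}^K\sqrt{S_a(u)\,T}\Big)\qquad\text{for all }u\in[K]^T.$$

The first term pays for discovering the $k$ arms and does not depend on the number of switches. The second pays for returning to them and does not depend on $K$.

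The following intuition, which ignores logarithms, explains the second term. Suppose arm $a$ has $c$ tickets and beats the proposals by $h$ on each of $S_a$ segments. About $cS_ah/T$ trials then succeed, and each buys about $h$ tickets. The tickets therefore multiply unless $S_ah^2\lesssim T$. They can double only logarithmically often, so the total advantage $S_ah$ is at most about $\sqrt{S_aT}$.

The next result, proved in Appendix B, shows that knowing the profile would save only logarithmic factors.

**Theorem 2.** *Let $n=1$ and $k\le K$. Let $S_1\ge\dots\ge S_k\ge1$ be integers with $\sum_jS_j\le T$ and $S_1\le1+\sum_{j\ge2}S_j$. Let $\mathcal U$ consist of the sequences that, after relabeling the arms, use only arms $j\le k$, each in at most $S_j$ segments. For every algorithm, some oblivious adversary forces*
$$\max_{u\in\mathcal U}\mathbb E[R_T(u)]=\Omega\bigg(\min\Big\{T,\ \sqrt{kKT}+\frac{1}{\ln(2k)}\sum_{j=1}^k\sqrt{S_jT}\Big\}\bigg).$$

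Every single-agent profile satisfies the condition on $S_1$, because two segments of one arm must be separated by another arm. Hence SFB is optimal up to logarithms for every such profile. Obliviousness cannot be dropped: Theorem 1 implies regret $\tilde{\mathcal O}(\sqrt{KST})$ for all $S$, which is impossible against adaptive adversaries [13].

## 5 Examples and Discussion

We report no experiments and instead evaluate Theorem 1 in three settings. Write $S=\sum_aS_a$.

**Few Recurring Arms.** By the Cauchy–Schwarz inequality, the regret is $\tilde{\mathcal O}(\sqrt{k(K+S)T})$ with neither $k$ nor $S$ known. Up to logarithms, this improves on the rate in [1, 15] by the factor $\sqrt{\min\{K,S\}/k}$. Zheng et al. [16] consider the example $S=T^{0.7}$, $K=T^{0.3}$ and constant $k$. They obtain $\tilde{\mathcal O}(T^{0.9})$ for sparse losses, while SFB obtains $\tilde{\mathcal O}(T^{0.85})$ for arbitrary oblivious rewards.

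**Uneven Recurrence.** Let two arms alternate $K^2$ times, and let every other arm appear once. SFB has regret $\tilde{\mathcal O}(K\sqrt T)$. For $T\ge K^3$, Theorem 2 applied to an even profile shows that any guarantee depending only on $(k,S)$ is $\tilde\Omega(K^{3/2}\sqrt T)$ here. The profile therefore gives a polynomial saving even over optimal tuning to $k$ and $S$.

**Latent Clusters of Agents.** Let the agents form $C$ hidden clusters of sizes $n_1,\dots,n_C$, each with a common best arm. A stochastic instance with rewards in $[0,1]$ is a mixture of oblivious ones. Thus SFB has regret $\tilde{\mathcal O}(\sqrt{CKT}+\sum_j\sqrt{n_jT})$. Pal et al. [14] identify $\sqrt{C(K+n)T}$ as the target rate for this problem. They attain it for a bounded number of balanced clusters, under uniformly random arrivals and incoherence conditions. SFB needs none of these conditions and does not know $C$.

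## 6 Related Works

Tracking with full information was developed in [10], and long-term memory in [6]. Zheng et al. [16] note that these methods give only $\sqrt{KT(S\ln T+k\ln K)}$ under bandit feedback. For sparse losses and constant $k$, they obtain $\tilde{\mathcal O}(S^{1/3}T^{2/3}+K^3)$. Their work and [15] are the closest to ours. Collaboration among heterogeneous or dishonest agents is studied in [3, 7], and the spread of a good recommendation by random copying in [4].

Several of our tools are adapted from earlier work. Step 5 of Algorithm 1 combines multiple learning rates [9], a weight floor in the spirit of fixed share [10], and the optimistic bias of Exp3.P [1]. The multipliers produce the uneven regret guarantees studied in [11]. Lemma 3 combines sample compression [12] with a union bound for sampling from adaptive streams [5]. Lemmas 4 and 5 count ladder points, a classical device for random walks.

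## 7 Conclusion and Future Works

One parameter-free algorithm attains the optimal switching regret for every recurrence profile, up to logarithmic factors. These factors are large, and we have not optimized them. With several agents, one arm may own almost all the segments. Theorem 2 does not cover such profiles, and removing that arm's term from Theorem 1 is a natural next step. An extension to large policy classes is another.

## Broader Impact

This work is theoretical. SFB controls total regret over all agents and may distribute exploration unevenly among them. It also assumes truthful reports and provides no privacy guarantee.

## Appendix A. Proof of Theorem 1

Every bad event below has probability at most $2^{-\Lambda}$, and their number is polynomial in $K$, $T$ and $\Lambda$. For large $C_0$, their union has probability at most $\delta$. We write "w.h.p." for statements that hold outside these events. We also use freely that $\Lambda$ exceeds any fixed multiple of $\ln(KT)$.

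For a sum $X$ of independent $[0,1]$-valued variables, w.h.p.
$$\tfrac12\mathbb E X-\Lambda\le X\le2\,\mathbb EX+\Lambda. \tag{1}$$
This follows from Markov's inequality, since $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$. For adapted variables, it holds with $\mathbb EX$ replaced by the sum of the conditional means.

Lemmas 1–7 concern one copy of Borrow on a fixed instance with binary rewards, at most $K+1$ arms, at most $T$ rounds, and $BN_1\le T/2$. At most one score increases per round, and by at most $1$. Hence at most $T/(4B)$ tickets are bought, so $N_t\le T/B$ and $\varepsilon_t\le1$. Write $r_t(a)\triangleq g_t(a)-g_t(b_t)$.

The first lemma compares the proposals with a single ticket.

**Lemma 1.** *W.h.p., for every ticket $j$ and every segment $I$ of an agent $i$ during which $j$ exists,*
$$\sum_{t\in I}\big(r_t(a_j)-\varepsilon_t/2\big)\le3\Lambda/\eta_{ij}.$$

*Proof.* Since $\mathbb Em_{ij}\le1+\ln j$, (1) gives $\sum_{j\le N}m_{ij}/N\le2\Lambda$ for all $i$ and $N\le T$. Thus $\Gamma_t\triangleq\sum_{j\le N_t}\eta_{ij}\le\varepsilon_t/20$ and $\bar g=2o+2\Gamma_t\le2.1$.

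Write $\lambda=\eta_{ij}$. The factor in the weight update is at least $(1+\lambda\tilde g_j)(1-\lambda\bar g)>0$. Because $p_j\propto\eta_{ij}w_{ij}$, the update preserves the total weight before the floor is applied. The floor adds at most $1$ per ticket and round, so all weights lie in $[1,2T^2]$. Therefore
$$\sum_{I}\big[\ln(1+\lambda\tilde g_j)+\ln(1-\lambda\bar g)\big]\le\Lambda. \tag{2}$$

Next, $(1+\lambda g_t(a_j))/(1+\lambda\tilde g_j)$ has conditional mean at most $1$. This is clear if $g_t(a_j)=0$. Otherwise, with $p=p_j/2$,
$$1-\mathbb E\frac1{1+\lambda\tilde g_j}=\frac{p(\lambda+\lambda^2)}{p+\lambda+\lambda^2}+\frac{(1-p)\lambda^2}{p+\lambda^2}\ge\frac{\lambda(p+\lambda)}{p+\lambda+\lambda^2}\ge\frac\lambda{1+\lambda}.$$
Also, given $b_t$, the variable $2o-g_t(b_t)$ is symmetric and bounded by $1$. Markov's inequality for the two resulting supermartingales gives, w.h.p.,
$$\sum_I\ln(1+\lambda g_t(a_j))\le\Lambda+\sum_I\ln(1+\lambda\tilde g_j),\qquad \sum_I(2o-g_t(b_t))\le\frac\Lambda\lambda+\frac{\lambda|I|}2 .$$
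Combine these with (2), using $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$. We obtain $\sum_Ir_t(a_j)\le3\Lambda/\lambda+\sum_I(2\Gamma_t+7\lambda)$. The claim follows from $\lambda\le\Gamma_t\le\varepsilon_t/20$. ∎

We next show that a few tickets dominate all the others on every segment that ends at a given time.

**Definition 1.** Fix a round $t$ and count rewards only in the rounds of agent $i_t$. An *offer* is a pair $(a,s)$ with $s\le t$, meaning that arm $a$ is available from round $s$ on. A set $F$ of offers *covers* $(a,s)$ if the following holds for every $v\in[s,t]$. The interval $[v,t)$ can be split into at most $\Lambda$ subintervals, each assigned an offer of $F$ available throughout it, whose total reward is at least that of $a$ on $[v,t)$.

Covering is monotone in $F$, and $F$ covers its own elements.

**Lemma 2.** *Every set $F$ of at most $T$ offers has a subset of size at most $2\Lambda^2$ that covers all of $F$.*

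*Proof.* We first claim that among any $\Lambda+1$ offers, one is covered by the others. Suppose not. Number the offers so that their witnesses satisfy $t=v_0\ge v_1\ge\dots\ge v_{\Lambda+1}$. For $\gamma\le\beta$, offer $\beta$ is available on $[v_\gamma,v_{\gamma-1})$; let $G_\gamma(\beta)$ be its reward there.

For $\alpha<\beta$, follow offer $\gamma$ on the $\gamma$-th interval for each $\gamma<\alpha$, and offer $\beta$ on the $\alpha$-th. This uses at most $\Lambda$ pieces and avoids offer $\alpha$. Rewards are integers, so
$$\sum_{\gamma\le\alpha}G_\gamma(\alpha)\ge1+\sum_{\gamma<\alpha}G_\gamma(\gamma)+G_\alpha(\beta).$$
With $L_\alpha(\beta)\triangleq\sum_{\gamma\le\alpha}(G_\gamma(\gamma)-G_\gamma(\beta))$, this reads
$$L_\alpha(\beta)\ge L_{\alpha-1}(\beta)+L_{\alpha-1}(\alpha)+1.$$
By induction, $L_\alpha(\beta)\ge2^\alpha-1$ for all $\beta>\alpha$. Hence $L_\Lambda(\Lambda+1)>T$, a contradiction.

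Consequently, among any $2\Lambda$ offers, at most $\Lambda$ are not covered by the rest. Choose $2\Lambda$ of the still uncovered offers at random and single one out at random. It is covered by the others with probability at least $1/2$. So some $2\Lambda-1$ offers cover at least half of the remaining ones. Add them to the subset and repeat. When fewer than $2\Lambda$ offers remain, add them all. There are at most $\Lambda$ steps. ∎

For $j\le N_t$, define the current advantage of ticket $j$ as
$$Z_t(j)\triangleq\max_{s_j\le v\le t}\ \sum_{s\in[v,t):\,i_s=i_t}\big(r_s(a_j)-\varepsilon_s/2\big)\ \ge0 .$$
The following lemma is where the analysis of Borrow relies on obliviousness.

**Lemma 3.** *W.h.p., for every $t$, the event $\mathcal G_t\triangleq\{\sum_{j\le N_t}Z_t(j)\le3\Lambda^6/\eta\}$ holds.*

*Proof.* Fix $t$, $i=i_t$, $m\in[T]$ and a set $F'$ of at most $2\Lambda^2$ offers. The offers covered by $F'$ form a deterministic set. The offer $(a_j,s_j)$ is determined before $m_{ij}$ or any later multiplier of agent $i$ is used.

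Consider the first $2\Lambda^3m$ tickets $j\ge m$ whose offers are not covered by $F'$. The probability that they exist and all have $m_{ij}<m$ is at most $(1-1/m)^{2\Lambda^3m}\le e^{-2\Lambda^3}$. There are at most $e^{\Lambda^3}$ choices of $F'$, so w.h.p. this happens for none of them.

Apply Lemma 2 to the offers of the tickets with $m_{ij}\ge m$, and let $F'$ be the resulting subset. Every uncovered ticket has $m_{ij}<m$, so there are at most $3\Lambda^3m$ uncovered tickets. Put $\zeta=3\Lambda^2/\eta$. A covered ticket has $Z_t(j)\le\zeta/m$, by Lemma 1 applied to at most $\Lambda$ pieces.

Taking $m=1$ shows that $Z_t(j)\le\zeta$ for all $j$. For $m=2,4,8,\ldots\le T$, the tickets with $Z_t(j)\in(\zeta/m,2\zeta/m]$ contribute at most $6\Lambda^3\zeta$. The remaining tickets have $Z_t(j)\le2\zeta/T$ and contribute at most $2\zeta$. The total is at most $\Lambda^4\zeta$. ∎

We now turn to the trials. For any slot $\nu$, occupied or not, and any arm $a$, define
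$$\xi_t(\nu,a)\triangleq g_t(a)\mathbb 1\{\text{mode}=\nu\}-g_t(b_t)\mathbb 1\{\text{debit}\}-\mathbb 1\{\text{fee}\}\in\{-1,0,1\}.$$
This is the score increment that a trial of $a$ in slot $\nu$ would receive. Given the past and $b_t$, its mean is $\mu(r_t(a)-\varepsilon_t)$ and its second moment is at most $3\mu$.

Index the coins of step 2 by round, arm, serial number and level, and draw all randomness in advance. We use two facts.

- *Symmetry.* All slots are equally likely to be the mode. Changing the rule for choosing a free slot therefore preserves the probability of every event that does not refer to slot labels.
- *Invisibility.* A trial affects neither the tickets nor the proposals unless it succeeds. It affects other trials only by occupying a slot.

Call a round *crowded* if the number of open trials of the active agent at its start, plus the number of heads in step 2, is at least $\Lambda$.

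**Lemma 4.** *W.h.p., no round is crowded.*

*Proof.* Put $\kappa_j=Bj/(6T)$, which is at most $\varepsilon_s/6$ whenever ticket $j$ exists. In such rounds, $e^x\le1+x+x^2$ on $[-1,1]$ gives
$$\mathbb E\big[e^{\kappa_j\xi_s(\nu,a_j)}\mid\text{past},b_s\big]\le\exp\big(\kappa_j\mu(r_s(a_j)-\varepsilon_s/2)\big).$$
Let $D\ge0$ be the least number such that
$$\sum_I\xi_s(\nu,a_j)\le\mu\sum_I(r_s(a_j)-\varepsilon_s/2)+D/\kappa_j \tag{3}$$
for all $\nu$, $j$ and segments $I$ during which $j$ exists. A union bound gives $\mathbb P(D>\Lambda+x)\le e^{-x}$. Hence $(\mathbb ED^\Lambda)^{1/\Lambda}\le2\Lambda$.

Fix $t$ and an ordered tuple of $\Lambda$ distinct coins from rounds $s\le t$ with $i_s=i_t$. Let $\mathcal F$ be the event that:

- no round before $t$ is crowded, and $\mathcal G_t$ holds;
- each coin of the tuple belongs to an existing ticket and is heads;
- none of their trials is closed before round $t$.

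If $t$ is the first crowded round and $\mathcal G_t$ holds, then $\mathcal F$ holds for some tuple.

To bound $\mathbb P(\mathcal F)$, use symmetry to put the trial of the $\nu$-th coin in slot $\Lambda+\nu$, whenever that slot is free. On $\mathcal F$, all other trials use slots in $[\Lambda]$ before round $t$. By invisibility, the original algorithm with these $\Lambda$ coins set to tails then has the same tickets and proposals up to the start of round $t$.

That run therefore satisfies the following event $\mathcal F'$. The event $\mathcal G_t$ holds and the coins' tickets exist in the coins' rounds. Moreover, for each $\nu$, the partial sums of $\xi(\Lambda+\nu,\cdot)$ for the $\nu$-th coin's arm are all positive. These sums start in the coin's round and run over the rounds of $i_t$ before $t$. Thus
$$\mathbb P(\mathcal F)\le T^{-\Lambda}\,\mathbb P(\mathcal F'\mid\text{the coins are tails})\le(2/T)^\Lambda\,\mathbb P(\mathcal F').$$
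The last probability refers to the original algorithm, which does not depend on the tuple.

Let $Y_\nu$ count the coins that meet the condition for position $\nu$. Fix a ticket $j$ and a level. The qualifying rounds $s<t$ have distinct positive integer sums over $[s,t)$, because the sum between any two of them is positive. By (3), there are at most $\mu Z_t(j)+D/\kappa_j$ such rounds. Including $s=t$, we obtain on $\mathcal G_t$
$$Y_\nu\le\Lambda\sum_{j\le N_t}\Big(1+\mu Z_t(j)+\frac D{\kappa_j}\Big)\le\frac TB\big(\Lambda+15\Lambda^7+\Lambda^2D\big).$$
The $L^\Lambda$ norm of the right side is at most $16\Lambda^7T/B=T/4$. Summing over tuples gives
$$\sum\mathbb P(\mathcal F)\le(2/T)^\Lambda\,\mathbb E\Big[\mathbb 1_{\mathcal G_t}\prod_{\nu=1}^\Lambda Y_\nu\Big]\le2^{-\Lambda}.$$
Lemma 3 completes the proof. ∎

The next lemma shows that an arm cannot gain much on the proposals unless one of its trials succeeds. For a fixed arm $a$ and a segment $I$, define
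$$V_I\triangleq\mu\sum_{t\in I}(r_t(a)-\varepsilon_t)-\sqrt{2\Lambda|I|}.$$

**Lemma 5.** *Fix an arm $a$, a level $l$ and $d$ consecutive serial numbers. Call the level-$l$ trials of these $d$ tickets of $a$ marked. W.h.p., the following holds for every round $t$ by whose end no marked trial has succeeded. For all disjoint segments $I\subseteq[1,t]$ during which the $d$ tickets exist,*
$$\sum_I(V_I-h_l)^+\le\Lambda T/d .$$

*Proof.* By symmetry, put each marked trial in the lowest free slot above $\Lambda$, whenever there is one. By the Azuma–Hoeffding inequality, w.h.p. $\sum_I\xi_s(\Lambda+1,a)\ge V_I$ for every segment $I$.

Define a *reference run* by setting all marked coins to tails. In this run, call a round $s$ *winning by $t$* if two conditions hold. All $d$ tickets exist in round $s$. The partial sums of $\xi(\Lambda+1,a)$ over the rounds of $i_s$ from $s$ on stay positive until they reach $h_l$, which happens by round $t$.

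Let $t^*$ be the first round by which at least $\Lambda T/d$ rounds are winning. The reference run is independent of the marked coins. So the probability that $t^*$ exists and all marked coins in these winning rounds are tails is at most $(1-1/T)^{\Lambda T}\le e^{-\Lambda}$. Exclude this event, and exclude crowding by Lemma 4.

Suppose that no marked trial succeeds by the end of round $t$. By invisibility, both runs have the same tickets, proposals and modes through round $t$. If $t^*\le t$, some round $s$ that is winning by $t$ has a marked head. After step 2 of that round, slot $\Lambda+1$ of agent $i_s$ holds a marked trial, new or old, with nonnegative score. That trial succeeds by round $t$, a contradiction. Hence fewer than $\Lambda T/d$ rounds are winning by $t$.

Finally, suppose the increments $\xi(\Lambda+1,a)$ sum to $Y\ge h_l$ on a segment $I$. For each integer $x\in[0,Y-h_l]$, take the longest prefix of $I$, possibly empty, whose sum is at most $x$. Its sum equals $x$, since upward steps have size one. The next round of $I$ is winning by $t$, and different values of $x$ give different rounds. So $I$ contains at least $(V_I-h_l)^+$ winning rounds. ∎

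Since successes create tickets, Lemma 5 yields a guarantee for each arm separately.

**Lemma 6.** *W.h.p., for every arm $a$, every $S\ge1$ and every union $E$ of at most $S$ disjoint segments,*
$$\sum_{t\in E}(r_t(a)-\varepsilon_t)\le9B\sqrt{ST}+BT/c_a .$$

*Proof.* We may assume $B\sqrt{ST}\le T$, so that $BS\le\sqrt{ST}$. Let *phase* $p$ consist of the rounds in which $a$ has at least $2^p$ and fewer than $2^{p+1}$ tickets. There are at most $\Lambda$ nonempty phases, and each has $2^p>c_a/2$. Remove the last round of every phase, at a total cost of at most $\Lambda$.

Fix a shortened phase $p$ and a level $l$. At the end of the shortened phase, $a$ still has fewer than $2^{p+1}$ tickets. It has therefore had fewer than $2^{p+1-l}$ successes at level $l$. Split its first $2^p$ tickets into blocks of size $d=\min\{2^{l-1},2^p\}$. There are $\max\{2^{p+1-l},1\}$ blocks, so some block has had no such success. Lemma 5 applies to that block.

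The set $E$ meets the phase in at most $S$ segments. The sum of $V_I$ over those with $V_I\in[2h_l,4h_l)$ is therefore at most
$$\min\big\{2^{l+4}BS,\ 2\Lambda T(2^{1-l}+2^{-p})\big\}\le8\sqrt{B\Lambda ST}+4\Lambda T/c_a .$$
Segments with $V_I<2h_1=16B$ contribute at most $16BS$. Also, $\sum_I\sqrt{2\Lambda|I|}\le\sqrt{2\Lambda ST}$.

Sum over levels and phases and multiply by $1/\mu=8\Lambda$. Using $\sqrt{B\Lambda}=8\Lambda^4$, the quantity in the lemma is at most
$$8B\sqrt{ST}+32\Lambda^4T/c_a+128\Lambda^2BS+8\Lambda^2\sqrt{2\Lambda ST}+\Lambda .$$
The last three terms total at most $B\sqrt{ST}$. ∎

The next lemma shows that the trials earn enough to pay for the terms $\varepsilon_t$.

**Lemma 7.** *W.h.p., for every $t$,*
$$\sum_{s\le t}\big(g_s(x_s)-g_s(b_s)\big)\ge3\sum_{s\le t}\varepsilon_s-4BN_1-B\sqrt T .$$

*Proof.* Let $\Delta_s$ be the total change of all scores in round $s$. Given everything before the mode is drawn,
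$$\mathbb E\Delta_s=\mu\sum_a(r_s(a)-\varepsilon_s)\le\mu\sum_a r_s(a)=\mathbb E[g_s(x_s)-g_s(b_s)].$$
Here the sums run over the arms of the active agent's trials, with multiplicity. Since $|\Delta_s|\le2\Lambda$, the Azuma–Hoeffding inequality shows that the left side of the lemma is at least $\sum_{s\le t}\Delta_s-B\sqrt T$.

Let $N$ be the number of tickets after round $t$. The scores of the successful trials total $4B(N-N_1)$, and every other trial has score at least $-1$. By (1), at most $2\Lambda N+\Lambda\le BN$ trials were opened. Hence $\sum_{s\le t}\Delta_s\ge3BN-4BN_1$. Finally, $\sum_{s\le t}\varepsilon_s\le BN$. ∎

We can now analyze one epoch of SFB. Fix binary rewards and a sequence $u$, and abbreviate $k=k(u)$ and $S_a=S_a(u)$.

**Lemma 8.** *W.h.p., every epoch with $6W\le T$ ends with $Q\ge-13W$, and its regret against $u$ is at most*
$$72B\sqrt\Lambda\,\Phi(u)+W-Q .$$

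*Proof.* Condition on the history before the epoch, and imagine that the epoch continues until round $T$. By (1), $\sum_av_a\le2\Lambda K$. So both copies start with at most $3\Lambda Kc=3W/B\le T/(2B)$ tickets.

Given all the $z_s$, the incumbent faces a fixed instance. Given also the incumbent's randomness and the $v_a$, so does the challenger, with $g_s(0)=g_s(b_s)$. Lemmas 6 and 7 thus apply to both copies.

We take a union bound over the last round of the epoch, and all sums below run from its start to that round. The symbols $b_s$, $r_s$ and $\varepsilon_s$ refer to the incumbent. For each arm $a$ used by $u$, let $E_a$ be the set of rounds of the epoch with $u_s=a$. Define
$$\rho_a\triangleq\sum_{s\in E_a}r_s(a),\qquad e_a\triangleq\sum_{s\in E_a:\,z_s=1}\varepsilon_s,\qquad\sigma_a\triangleq B\sqrt{S_aT},\qquad H\triangleq BT/c .$$
The choice of $c$ gives $Kc\ge\sqrt{nT}\ge\sqrt T$ and $H^2\le B^2KT$.

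Each $z_s$ is drawn after $b_s$. The Azuma–Hoeffding inequality on every segment, followed by the Cauchy–Schwarz inequality, gives
$$\Big|\sum_{s\in E_a:\,z_s=z}r_s(a)-\frac{\rho_a}3\Big|\le\sqrt{\Lambda S_aT}\le\sigma_a\qquad(z=1,2). \tag{4}$$
In the same way, the proposals have nearly equal total rewards on the rounds with $z_s=2$ and on those with $z_s=3$. Hence
$$\Big|Q-\sum_{z_s=2}(g_s(x_s)-g_s(b_s))\Big|\le2\sqrt{\Lambda T}\le BKc. \tag{5}$$

*The incumbent limits the advantage of each arm.* Define $y_a\triangleq(\rho_a/3-e_a-20\sigma_a)^+$. Lemma 6 and (4) give $y_a\le H$.

*The challenger collects the advantage of its favored arms.* Let $\mathcal C$ be any set of arms used by $u$. Apply Lemma 6 to the challenger, with arm $a$ on $E_a$ for each $a\in\mathcal C$, and with arm $0$ on its remaining rounds. Those rounds form at most $n+\sum_{a\in\mathcal C}S_a$ segments. So the right side of Lemma 6 for arm $0$ is at most $9\sum_{a\in\mathcal C}\sigma_a+10BKc$.

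Now add Lemma 7, which cancels the challenger's terms $\varepsilon$ at a cost of at most $12W+BKc$. With (4), (5) and $12BKc\le W$, we obtain
$$Q\ge\sum_{a\in\mathcal C}\Big(\frac{\rho_a}3-19\sigma_a-\frac H{v_a}\Big)-13W. \tag{6}$$
Taking $\mathcal C=\emptyset$ gives $Q\ge-13W$.

Next, take
$$\mathcal C=\big\{a:\ y_a>0,\ v_a\ge\min\{K,\lceil2H/y_a\rceil\}\big\}.$$
Since $\sigma_a\ge H/K$, each summand in (6) is at least $y_a/2$. As $Q\le32W$, it follows that $\sum_{a\in\mathcal C}y_a\le90W$.

For a fixed last round, the $y_a$ are independent of the $v_a$. Given the $y_a$, each arm lies in $\mathcal C$ independently, with probability at least $y_a/(3H)$. Applying (1) to $\sum_{a\in\mathcal C}y_a/H$ gives
$$\frac1{6H^2}\sum_ay_a^2-\Lambda\le\frac{90W}H .$$
Since $HW=\Lambda B^2KT$, we get $\sum_ay_a^2\le546\Lambda B^2KT$. Therefore $\sum_ay_a\le24B\sqrt{\Lambda kKT}$.

*Adding up.* The regret of the proposals is
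$$\sum_a\rho_a\le3\sum_ae_a+60\sum_a\sigma_a+3\sum_ay_a\le3\sum_ae_a+72B\sqrt\Lambda\,\Phi(u).$$
By Lemma 7, the played arms beat the proposals by at least $3\sum_ae_a-5BKc$ on the rounds with $z_s=1$. By (5), they beat them by at least $Q-BKc$ on the rounds with $z_s=2$. On the remaining rounds they coincide. Subtracting proves the lemma. ∎

*Proof of Theorem 1.* Let $u$ maximize $\sum_tg_t(u_t)-100B\Lambda^{3/2}\Phi(u)$. This sequence is deterministic, and the claimed inequality for it implies the inequality for every sequence.

Draw the Bernoulli roundings of all rewards in advance. Conditioned on them, the instance is binary and oblivious. By the Azuma–Hoeffding inequality, rounding changes the regret against $u$ by at most $2\sqrt{\Lambda T}$ w.h.p.

If $K>T$, then $\Phi(u)>T$ and there is nothing to prove. Otherwise, since $\sum_aS_a\ge n$, the first epoch has
$$W=W_1\le2B\Lambda\sqrt{(K+n)T}\le2B\Lambda\Phi(u).$$
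If $6W_1>T$, the claim is again trivial. Otherwise every epoch has $6W\le T$, because a completed epoch has $32W\le T$ and $W$ then doubles. For the same reason, there are at most $\Lambda$ epochs.

Sum Lemma 8 over the epochs. A completed epoch has $W-Q=-31W$, and the last epoch has $W-Q\le14W$. If the last epoch has a predecessor, the predecessor's negative term outweighs this amount. So the terms $W-Q$ total at most $14W_1$, and
$$R_T(u)\le72B\Lambda^{3/2}\Phi(u)+28B\Lambda\Phi(u)+2\sqrt{\Lambda T}\le100B\Lambda^{3/2}\Phi(u).$$
Substituting $B=64\Lambda^7$ completes the proof. ∎

## Appendix B. Proof of Theorem 2

We repeat the construction of [1] in blocks, while limiting how often the benchmark uses each arm. Take integers $2\le m\le K$, $s\ge1$ and $1\le M\le T$ with $M-1\le ms/8$. Form $M$ blocks of length $\ell=\lfloor T/M\rfloor$, and give zero reward in any leftover rounds.

In each block, draw a *good* arm independently and uniformly from $[m]$. Rewards are independent Bernoulli variables. The good arm has mean $1/2+\gamma$, where $\gamma=\frac18\min\{1,\sqrt{m/\ell}\}$, and all other arms have mean $1/2$.

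The Kullback–Leibler divergence from a fair coin to the good arm's distribution is at most $4\gamma^2$. Compare each choice of good arm with a block of fair coins, using the chain rule and Pinsker's inequality, and average over the choices. The expected fraction of a block in which the learner plays the good arm is then at most
$$\frac1m+\sqrt{2\gamma^2\ell/m}\le\frac34 .$$

Let the benchmark play the good arm of each block, unless that arm was already good in $s$ earlier blocks. In that case, and in the leftover rounds, it keeps its previous arm. The benchmark uses at most $\min\{m,M\}$ arms, each in at most $s$ segments. By Markov's inequality, it misses the good arm of a given block with probability at most $(M-1)/(ms)\le1/8$. The expected regret is therefore at least
$$\frac{M\ell\gamma}8\ge\frac1{128}\min\{T,\sqrt{mMT}\}.$$
By averaging, some fixed reward table and benchmark attain this bound.

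The choice $(m,s,M)=(K,1,\lceil k/8\rceil)$ gives $\Omega(\min\{T,\sqrt{kKT}\})$. For $2\le m\le k$, the choice $(m,S_m,\lceil mS_m/8\rceil)$ gives $\Omega(\min\{T,m\sqrt{S_mT}\})$. In both cases the benchmark lies in $\mathcal U$.

If $k=1$, then $S_1=1$ and the first bound suffices. If $k\ge2$, the condition on $S_1$ implies
$$\sum_{j=1}^k\sqrt{S_j}\le1+2\sum_{j=2}^k\sqrt{S_j}\le1+2\ln k\cdot\max_{2\le m\le k}m\sqrt{S_m}.$$
Taking the largest of the lower bounds proves the theorem. ∎
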